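# Sharp Adaptive Concentration of Regression Trees in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the first-order size of the largest gap between a fitted regression tree and the population tree with the same splits. Let $n$ be the sample size, $d$ the dimension, $k$ the minimum leaf size and $s$ the largest depth that the splitting constraints allow. For balanced trees and a feature density bounded above and below, the gap is at most $(1+o(1))\sigma\sqrt{2H/k}$, where $\sigma^2$ bounds the within-leaf variance and $H=\log(n/k)+\min\{2d,s\}\log d$. Pure noise attains this bound under every such density, however $d$ grows, provided $H\ll k\ll n$. We then drop all assumptions on the features and find the exact worst-case value of $H$, with or without a balance constraint. For balanced trees with $2d\ge s$, it is asymptotic to $s\{\log d+\frac14\log(n/k)\}$. These results sharpen the theorem of Wager and Walther, and they give necessary and sufficient conditions on the leaf size for uniform concentration.

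## 1. Introduction

Regression trees [6] and random forests [5] usually choose their splits and estimate their leaf values from the same data. A tree can therefore find leaves whose sample averages are unrepresentative. The size of this effect determines how small the leaves may be, and how wide a confidence interval for a selected subgroup must be.

**Theoretical framework.** Wager and Walther [23] proposed to measure the effect by *adaptive concentration*, the largest difference between a sample average and a population average over all leaves that a tree could produce. Suppose that $|Y|\le M$, that the feature density is bounded above and below, and that each child receives at least a fraction $\alpha>0$ of its parent's points. For $k\gg\log(n)\max\{\log d,\log\log n\}$, their main theorem bounds this difference with high probability by

$$
9M\sqrt{\frac{\log(n/k)\,\{\log(dk)+3\log\log n\}}{k\,\log(1/(1-\alpha))}}. \tag{1}
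$$

They give a lower bound of the same order for polynomially growing $d$ and one particular sequence of leaf sizes.

**Main results.** Under the same assumptions, we replace (1) by a bound whose rate and leading constant are both exact for every growth rate of $d$, as soon as $n/k\to\infty$. We then prove a second bound that needs neither the density assumption nor balance, and construct feature distributions that attain it. The two results together show exactly what the density assumption is worth.

**Outline.** Section 2 states the upper bounds and compares them with earlier work. Section 3 draws consequences for inference and for the choice of leaf size. Section 4 develops the tools and proves the upper bounds, and Section 5 gives the matching lower bounds. The remaining proofs are in the appendix.

## 2. Adaptive Concentration

Throughout, $(X_i,Y_i)\in[0,1]^d\times[-M,M]$, $i=1,\dots,n$, are independent copies of $(X,Y)$, and $n\ge2k$. For a rectangle $R$, let $\mu(R)=\mathbb P[X\in R]$, let $\#R$ be the number of $X_i$ in $R$, and let $\bar Y_R$ be the average of their responses. Put $\theta(R)=\mathbb E[Y\mid X\in R]$, with $\theta(R)=\mathbb EY$ if $\mu(R)=0$.

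Let $\sigma\in(0,M]$ satisfy $\operatorname{Var}[Y\mid X\in R]\le\sigma^2$ for all rectangles of positive mass. One may always take $\sigma=M$.

### 2.1 Valid Partitions and Their Depth

A split divides a node $\nu$ into $\nu\cap\{x_j\le\tau\}$ and $\nu\cap\{x_j>\tau\}$. The following definition is that of [23], extended to allow $\alpha=0$.

**Definition 1 (Valid partition).** Let $0\le\alpha<1/2$. A split of $\nu$ is *admissible* if each child contains at least $\max\{k,\alpha\,\#\nu\}$ sample points. A partition is *valid* if it arises from $[0,1]^d$ by admissible splits. Its cells are *valid leaves*.

Any node reached by a chain of admissible splits is a valid leaf, since we may stop there. For a valid partition $\Lambda$, let $T_\Lambda$ and $T^*_\Lambda$ take the values $\bar Y_L$ and $\theta(L)$ on each leaf $L$. We study

$$
\mathcal E=\sup_{\Lambda\text{ valid}}\ \sup_x|T_\Lambda(x)-T^*_\Lambda(x)|=\sup_{L\text{ valid}}|\bar Y_L-\theta(L)|.
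$$

The corresponding supremum over forests, that is, over averages of valid trees, also equals $\mathcal E$.

Define

$$
n_0=n,\qquad n_{j+1}=\min\{(1-\alpha)n_j,\ n_j-k\},
$$

$$
\ell=\log(n/k),\qquad s=\max\{j:n_j\ge k\},\qquad t=\min\{s,2d\}.
$$

By induction, a node at depth $j$ has at most $n_j$ points. Hence $s$ bounds the depth, and a valid leaf is defined by at most $t$ inequalities.

If $\alpha=0$, then $s=\lfloor n/k\rfloor-1$. If $\alpha>0$ is fixed, then $s=\ell/a+O(1)$, where $a=\log(1/(1-\alpha))$.

### 2.2 Two Sharp Bounds

**Assumption 1 (Regular design).** The features have a density $f$ on $[0,1]^d$ with $\zeta^{-1}\le f\le\zeta$.

The complexities for regular and for arbitrary designs are

$$
H_{\rm reg}=\ell+t\log\frac{2d(1+\ell)}{t},\qquad
H_{\rm all}=\sum_{j=0}^{t-1}\left(\log\frac{2d}{t}+\frac12\log\frac{n_j}{k}\right). \tag{2}
$$

**Theorem 1.** *There is a universal constant $C$ such that, under Assumption 1 and for every $u>0$, with probability at least $1-e^{-u}$,*

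$$
\mathcal E\le\sigma\sqrt{\frac{2(H+u)}k}+CM\left(\sqrt{\frac Gk}+\frac{H+u}k\right), \tag{3}
$$

*where $H=H_{\rm reg}$ and $G=t\log(e\zeta)$.*

**Theorem 2.** *For every distribution of $X$, the same conclusion holds with $H=H_{\rm all}$ and $G=t\sqrt\ell\,\log(2+\ell)$.*

The ratios $n_{j+1}/n_j$ are nonincreasing for $j<s$. By concavity, $\log(n_j/k)\ge\ell(1-j/t)$ for $j\le t$. We therefore have

$$
H_{\rm all}\ge t\ell/4,\qquad H_{\rm reg}\ge t\log(1+\ell). \tag{4}
$$

Fix $M,\sigma,\zeta$, and let $n/k\to\infty$ and $k/H\to\infty$. By (4), $G=o(H)$ in both theorems. Thus, with probability tending to one,

$$
\mathcal E\le(1+o(1))\,\sigma\sqrt{2H/k}. \tag{5}
$$

Theorems 8 and 9 show that **equality is attained in (5)** for each of the five values in the following table. The entries are asymptotic equivalents of (2) for fixed $\alpha$.

| Regime | Regular design | Worst-case design |
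|---|---|---|
| $\alpha>0,\ 2d\le s$ | $\ell+2d\log d$ | $d\ell\,(1-d/s)$ |
| $\alpha>0,\ 2d\ge s$ | $s\log d$ | $s\log d+s\ell/4$ |
| $\alpha=0$ | upper bound only | $t\log(2d/t)+t\ell/2$ |

The last column follows by summing (2). The middle column says that, for fixed $\alpha>0$,

$$
H_{\rm reg}\sim\ell+t\log d. \tag{6}
$$

To see this, note that the difference between the two sides is $t\log(2(1+\ell)/t)$. It is $o(\ell)$ when $t=o(\ell)$, and it is $O(\ell)=o(t\log d)$ when $t\asymp\ell$.

### 2.3 Comparison with Earlier Bounds

When $n/k\to\infty$, Theorem 1 improves (1) asymptotically by a factor of at least $9/\sqrt2$. The improvement is unbounded whenever $\log d=o(\log k)$ or $d=o(\ell)$.

The closest later result that we know is due to Xu, Cai and Tan [25, Lemma 2.6], who build on [26] and sharpen a bound of Mazumder and Wang [19]. It needs no density assumption. Applied to valid leaves, it gives complexity $\min\{d,s\}\log(nd)$ with an unspecified constant. Bettinger, Portier and Saumard [3] bound the noise part of a cell average through the shattering coefficient, which gives a complexity of the same order. Both papers allow sub-Gaussian responses, whereas we keep the bounded responses of [23].

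For example, take $d=\log^2n$, $k=\sqrt n$ and fixed $\alpha>0$. The complexities in (1), [25] and [3] all have order $\log^2n$. The correct value under Assumption 1 is $a^{-1}\log n\log\log n$.

The *order* of the bound in Theorem 2 can be obtained from a localized Vapnik–Chervonenkis argument. What is new there is the leading term, together with the designs that attain it.

For fixed $d$ and a regular design, the value $\sqrt{2\log(n/k)}$ is familiar from scan statistics [24, 22]. Formula (6) shows that it persists exactly as long as $d\log d=o(\log(n/k))$.

## 3. Post-Selection Inference and the Minimum Leaf Size

Following [23], one can read these results as statements about post-selection inference in the sense of Berk et al. [2]. Under the conditions of (5) and for any $\varepsilon>0$, the intervals

$$
\bar Y_L\pm(1+\varepsilon)\,\sigma\sqrt{2H/k}
$$

cover $\theta(L)$ for all valid leaves simultaneously, with probability tending to one. In the settings of Theorems 8 and 9, replacing $1+\varepsilon$ by $1-\varepsilon$ sends that probability to zero.

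We can also say exactly how large the leaves must be.

**Corollary 3.** *Fix $\alpha$, $M$ and $\zeta$, and suppose that $n/k\to\infty$ and $\log d=o(n)$.*

1. *If $\alpha>0$, then $\mathcal E\to0$ in probability, uniformly over laws satisfying Assumption 1, if and only if $k\gg\ell+\min\{d,\ell\}\log d$.*
2. *We have $\mathcal E\to0$ in probability, uniformly over all laws, if and only if $k\gg t\log(dn/(tk))$.*

For $d\ge n$, the second condition reads $k\gg\log(n/k)\log d$ with a balance constraint, and $k\gg\sqrt{n\log d}$ without one.

## 4. Theoretical Development

The proof in [23] approximates every leaf to relative accuracy $k^{-1/2}$, which produces the term $\log k$ in (1). We only place each leaf inside a *container*, whose mass may be much larger than that of the leaf. The number of containers determines the leading term. The search inside a container contributes only to the remainder.

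### 4.1 Notation

A *face* is one of the $2d$ types of constraint $x_j\le\tau$ or $x_j>\tau$. For a set $F$ of faces, $\mathcal R_F$ is the class of subsets of $[0,1]^d$ defined by one constraint of each type in $F$. Constraints may be vacuous. Every valid leaf lies in some $\mathcal R_F$ with $|F|=t$.

We write $\lambda$ for Lebesgue measure and set $m(R)=\max\{k,n\mu(R)\}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

### 4.2 Sets of Containing Rectangles

For Lebesgue measure we use a grid adapted to the side lengths, as in [24, 23]. We also use the observation, made by Litvak [18] for the dispersion problem, that a long side has little room to move.

**Lemma 4.** *Let $F$ be a set of $j\ge1$ faces. There is a list of at most $e^\ell(C(1+\ell))^j$ rectangles such that every $R\in\mathcal R_F$ lies in a listed rectangle $Q$ with $\lambda(Q)\le e^2\max\{k/n,\lambda(R)\}$.*

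For an arbitrary measure we need a combinatorial substitute. Let $S$ be a finite set of points with $j$ positive integer coordinates, no two of which agree in any coordinate. For $\omega\in(\mathbb N\cup\{\infty\})^j$, put $O_\omega=\{z:z_i<\omega_i\text{ for all }i\}$.

Call $\omega$ a *corner* if each finite $\omega_i$ has a *blocker*, meaning a point $z\in S$ with $z_i=\omega_i$ and $z_l<\omega_l$ for $l\ne i$. The *level* of the corner is $|S\cap O_\omega|$.

**Lemma 5.** *For $1\le r\le|S|$, there are at most $(C(1+r/j))^j(|S|/r)^{j/2}$ corners of level at most $r$.*

The exponent $j/2$ is classical. The proof combines the polytope construction of Bayer, Peeva and Sturmfels [1] with the sampling argument of Clarkson and Shor [10]. We include it because we need the dependence on $j$.

The next lemma turns corners into containers. For related containers for halfspaces, see [7, 13].

**Lemma 6.** *Let $\mu$ be arbitrary, let $F$ be a set of $j\ge1$ faces, and let $h\ge1$ and $q>0$. Let $Q$ be a rectangle with $\mu(Q)\le e^hq$. There is a list of at most $(Ch)^je^{jh/2}$ rectangles, each of mass at most $4q$, such that every $R\in\mathcal R_F$ with $R\subseteq Q$ and $\mu(R)\le q$ lies in one of them.*

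### 4.3 Uniform Concentration inside Containers

Let $\mathcal Q$ be a finite, nonrandom set of pairs $(F,Q)$, where $|F|\le j$ and $Q$ is a rectangle. Let $K\ge1$. We call $R$ *captured* if some pair in $\mathcal Q$ satisfies

$$
R\in\mathcal R_F,\qquad R\subseteq Q,\qquad n\mu(Q)\le K\,m(R).
$$

**Lemma 7.** *Put $x=\log(2|\mathcal Q|)+u$ and $V=j\log(eK)$, and suppose that $x+V\le ck$. With probability at least $1-e^{-u}$, every captured $R$ satisfies*

$$
|\#R-n\mu(R)|\le C\sqrt{(x+V)/k}\;m(R), \tag{7}
$$

*and every captured $R$ with $\#R\ge k$ satisfies*

$$
|\bar Y_R-\theta(R)|\le\sigma\sqrt{2x/k}+CM\left(\sqrt{V/k}+x/k\right). \tag{8}
$$

### 4.4 Proofs of Theorems 1 and 2

Since $\mathcal E\le2M$, we may assume that $(H+G+u)/k$ is below a small universal constant. Otherwise (3) holds once $C$ is large enough.

**Proof of Theorem 1.** Pair each set $F$ of $t$ faces with each rectangle in its list from Lemma 4. Since $\binom{2d}t\le(2ed/t)^t$, we get $\log|\mathcal Q|\le H_{\rm reg}+Ct$. By Assumption 1, every rectangle defined by at most $t$ constraints is captured with $K=e^2\zeta^2$. Now (8) gives (3). ∎

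**Proof of Theorem 2.** We shrink the container in stages along the path to a leaf. At early stages only a few faces are in use, and this produces the sum in (2).

First apply Lemma 7 to the pairs $(F,[0,1]^d)$ with $|F|=t$, taking $K=n/k$ and $u+\log2$ in place of $u$. By (4), $x+V\le C(H_{\rm all}+G+u)$. Hence, on an event $\mathcal A$ of probability at least $1-e^{-u}/2$, every valid leaf $R$ satisfies

$$
m(R)/2\le\#R\le2m(R). \tag{9}
$$

Put $h=1+\sqrt\ell$. Given a valid leaf $L$, let $B$ be the largest integer with $\#L\le ne^{-Bh}$, so that $0\le B\le\ell/h$. For $1\le b\le B$, let $R_b$ be the first node on the path to $L$ with $\#R_b\le ne^{-bh}$. Let $F_b$ be the set of faces used to reach $R_b$. Choose a set $F$ of $t$ faces that includes all those used to reach $L$.

Then $F_1\subseteq\dots\subseteq F_B\subseteq F$. Every proper ancestor of $R_b$ has more than $ne^{-bh}$ points, so

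$$
1\le|F_b|\le t_b:=\big|\{0\le j<t:\ n_j>ne^{-bh}\}\big|. \tag{10}
$$

On $\mathcal A$ we have $\mu(R_b)\le2e^{-bh}$. Start from $Q_0=[0,1]^d$. Given $Q_{b-1}\supseteq R_b$ of mass at most $8e^{-(b-1)h}$, apply Lemma 6 to $F_b$, with $q=2e^{-bh}$ and with $h+\log4$ in place of $h$. This gives $Q_b\supseteq R_b$ of mass at most $8e^{-bh}$. It comes from a list of at most $(Ch)^te^{t_bh/2}$ rectangles, and the list depends only on $\mu$, $b$, $F_b$ and $Q_{b-1}$.

Let $\mathcal Q$ consist of all pairs $(F,Q_B)$ obtainable from these lists, for any $B\le\ell/h$ and any nested face sets obeying (10). This set is nonrandom. Given $F$ and $B$, there are at most $(B+1)^t$ nested sequences, so

$$
|\mathcal Q|\le\binom{2d}t\sum_{B\le\ell/h}(B+1)^t(Ch)^{tB}\exp\Big(\frac h2\sum_{b\le B}t_b\Big).
$$

An index $j<t$ is counted in $t_b$ only if $\log(n/n_j)<bh\le\ell$. This holds for at most $1+\log(n_j/k)/h$ values of $b$. Therefore

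$$
h\sum_{b\le B}t_b\le th+\sum_{j<t}\log(n_j/k),
$$

and $\log|\mathcal Q|\le H_{\rm all}+CG$.

Finally, on $\mathcal A$ we have $L\subseteq Q_B$ and, by (9), $n\mu(Q_B)\le8e^h\#L\le16e^hm(L)$. So every valid leaf is captured with $K=16e^h$, for which $V\le CG$. A second application of Lemma 7, again with $u+\log2$, gives (3). ∎

## 5. Lower Bounds

In this section $Y$ is independent of $X$ and has a fixed law on $[-M,M]$ with variance $\sigma^2>0$. We let $n/k\to\infty$, and $d$ may depend on $n$ arbitrarily.

**Theorem 8.** *Fix $0<\alpha<1/2$ and $\zeta\ge1$, and suppose that $k/H_{\rm reg}\to\infty$. For every sequence of densities satisfying Assumption 1,*

$$
\frac{\mathcal E}{\sigma\sqrt{2H_{\rm reg}/k}}\to1\quad\text{in probability.}
$$

**Theorem 9.** *Fix $0\le\alpha<1/2$, and suppose that $k/H_{\rm all}\to\infty$. There is a sequence of feature densities on $[0,1]^d$ for which*

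$$
\frac{\mathcal E}{\sigma\sqrt{2H_{\rm all}/k}}\to1\quad\text{in probability.}
$$

As in [23], we construct many leaves with small overlaps and compare their averages with Gaussian variables. To keep the constant, we use the following lemma. Its proof is the interpolation argument of Carmona and Hu [8]; see also Sharma [21].

**Lemma 10.** *For $A_1,\dots,A_N\subseteq\{1,\dots,n\}$, let $Z=\max_l\sum_{i\in A_l}(Y_i-\mathbb EY)$. Then $\operatorname{Var}Z\le4M^2\max_l|A_l|$. If moreover $|A_l|\le2m$ and $|A_l\triangle A_{l'}|\ge2(1-\eta)m$ for $l\ne l'$, then*

$$
\mathbb EZ\ge\big(\sqrt{1-\eta}-o(1)\big)\,\sigma\sqrt{2m\log N},
$$

*uniformly over such families as $N\to\infty$ and $m/\log N\to\infty$.*

We also need to trim a node to a prescribed size.

**Lemma 11.** *Fix $0<\alpha<1/2$. There is a constant $c_\alpha\ge1/\alpha$ such that the following holds for all large $k$ and all integers $k'\ge k$. Suppose that a valid leaf has at least $c_\alpha k'$ points, with distinct $i$-th coordinates. Then the $k'$ of them with the largest $i$-th coordinates are exactly the sample points of some valid leaf.*

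For Theorem 8, we cut the cube into slabs and move randomly chosen faces of each slab inward by random amounts. The slabs supply the term $\ell$ in (6). The faces and their displacements together supply $t\log d$.

For Theorem 9, we pair the faces so that each pair selects a narrow window from its own group of points. The cyclic pairing comes from a construction of point sets with many maximal empty boxes; see Dumitrescu and Jiang [12]. We add points that make the splits admissible, and noisy copies of each coordinate that supply the term $t\log(2d/t)$.

## Appendix A. Concentration inside Containers

We begin with Lemma 7, because the proof of Lemma 6 uses it.

### A.1 Proof of Lemma 7

We use two published inequalities. Let $\mathcal G$ be a class of functions with envelope $\Phi\le2$, and let $Z=\sup_{g\in\mathcal G}|\sum_i(g(X_i,Y_i)-\mathbb Eg)|$.

* **Maximal inequality** ([9, Corollary 5.1]; see also [16]). Suppose that, for every finitely supported probability measure $P$ and $0<\varepsilon\le1$, the class is covered by $(A/\varepsilon)^v$ balls of $L^2(P)$-radius $\varepsilon\|\Phi\|_{L^2(P)}$, where $A\ge e$ and $v\ge1$. If $\sup_g\mathbb Eg^2\le p\le\mathbb E\Phi^2$, then
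$$
\mathbb EZ\le C(\sqrt{npW}+W),\qquad W=v\log\big(A\sqrt{\mathbb E\Phi^2/p}\big).
$$
* **Bousquet's inequality** [4], in a weakened form. If $\sup_g\operatorname{Var}g\le\varsigma^2$, then $Z\le2\mathbb EZ+\varsigma\sqrt{2nx}+6x$ with probability at least $1-e^{-x}$.

The classes below consist of pointwise limits of countable subclasses, so no measurability issue arises.

Rescale so that $M=1$. Fix $(F,Q)\in\mathcal Q$, and put

$$
p=\max\{k/n,\ \mu(Q)/K\},\qquad c_R=\sqrt{p/\max\{p,\mu(R)\}}.
$$

For $R\in\mathcal R_F$ with $R\subseteq Q$, consider the two classes of functions

$$
c_R\mathbf 1\{X\in R\}\qquad\text{and}\qquad c_R\mathbf 1\{X\in R\}(Y-\theta(R)),
$$

the second restricted to $\mu(R)>0$. Their second moments are at most $p$ and $\sigma^2p$, respectively. Both have the envelope $\Phi=2\max\{\mathbf 1_Q,\sqrt p\}$, and $p\le\mathbb E\Phi^2\le8Kp$.

The class $\mathcal R_F$ has VC dimension at most $j$. Indeed, a member that contains an outermost point of a finite set for each face in $F$ contains the whole set. Apply Haussler's covering bound [17] under $P(\cdot\mid Q)$, and place the two coefficients $c_R$ and $c_R\theta(R)$ on a grid in $[-1,1]$. This verifies the covering condition with $v=2j+2$ and a universal $A$. Thus $W\le CV$.

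If this pair captures $R$, then $n\max\{p,\mu(R)\}=m(R)$. Apply both inequalities to both classes, divide by $c_R$, and take a union bound over $\mathcal Q$. With probability at least $1-e^{-u}$, all captured $R$ satisfy

$$
|\#R-n\mu(R)|\le\sqrt{m(R)}\,(\sqrt{2x}+\rho),\qquad \rho=C\Big(\sqrt V+\frac{V+x}{\sqrt k}\Big),
$$

and those of positive mass also satisfy

$$
\Big|\sum_{X_i\in R}(Y_i-\theta(R))\Big|\le\sqrt{m(R)}\,(\sigma\sqrt{2x}+\rho).
$$

The first inequality gives (7). Let $\varepsilon=C\sqrt{(x+V)/k}$ be the factor there, and choose $c$ so that $\varepsilon\le1/2$. If $\#R\ge k$, then (7) forces $\mu(R)>0$ and $\#R\ge(1-\varepsilon)m(R)$. Hence

$$
|\bar Y_R-\theta(R)|\le(1+2\varepsilon)(\sigma\sqrt{2x}+\rho)/\sqrt k,
$$

which gives (8). ∎

## Appendix B. The Containing Rectangles

### B.1 Proof of Lemma 4

If $\lambda(R)<k/n$, enlarge $R$ within $\mathcal R_F$ until its volume is $k/n$. We may thus assume that $\lambda(R)\ge e^{-\ell}$.

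Suppose that $F$ involves $r$ coordinates, of which $q$ have both faces in $F$. Then $r+q=j$ and $q\le j/2\le r$. Write the corresponding side lengths as $e^{-u_i}$, and put $v_i=\lfloor ju_i\rfloor/j$. Since $\sum v_i\le\ell$, the number of possible vectors $v$ is at most

$$
\binom{\lfloor j\ell\rfloor+r}r\le(e(1+2\ell))^r.
$$

On a coordinate with one face, use the closed interval of length $e^{-v_i}$ attached to the unconstrained end of $[0,1]$. On a coordinate with two faces, round the left endpoint down to a multiple of $e^{-v_i}/j$. From there, use the closed interval of length $(1+1/j)e^{-v_i}$, truncated at $1$. The resulting rectangle contains $R$, and its volume is at most

$$
e^{r/j}(1+1/j)^q\lambda(R)\le e^2\lambda(R).
$$

A left endpoint is at most $1-e^{-u_i}\le v_i+1/j$. After rounding, it therefore has at most $e^{v_i}(2+jv_i)$ possible values. If $q\ge1$, the arithmetic–geometric mean inequality bounds the product of these $q$ numbers by

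$$
e^\ell(2+j\ell/q)^q\le e^\ell(j/q)^q(1+\ell)^q\le e^{\ell+j}(1+\ell)^q.
$$

Multiplying the two counts proves the lemma. ∎

### B.2 Proof of Lemma 5

Let $N=|S|$. We first count corners of level zero. For a large number $B$, consider the $j$-dimensional polytope

$$
P=\Big\{w\in\mathbb R^j:\ w\ge0,\ \ \sum_iw_i\le2j,\ \ \sum_iw_iB^{z_i}\ge1\text{ for all }z\in S\Big\}.
$$

Let $\omega$ be a corner of level zero, and let $I=\{i:\omega_i<\infty\}$. Put $w_i=0$ outside $I$ and $w_i=v_iB^{-\omega_i}$ on $I$, where $v$ is chosen to make the constraints of the blockers tight. This linear system for $v$ has unit diagonal and off-diagonal entries in $[0,1/B]$. For large $B$ it has a unique solution, with all $v_i\in(1/2,2)$.

Every other point of $S$ has $z_i\ge\omega_i+1$ for some $i\in I$, so its constraint holds. Thus $w$ is a vertex of $P$. When $B>4$, this vertex determines $\omega$.

By the upper bound theorem [20], a $j$-dimensional polytope with at most $N'$ facets has at most $2\sum_{i\le j/2}\binom{N'}i$ vertices. Hence, for every $0<y\le1$, the number of corners of level zero is at most

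$$
2y^{-j/2}(1+y)^{N+j+1}. \tag{11}
$$

Now retain each point independently with probability $\pi=j/(r+j)$. A corner of level at most $r$ becomes a corner of level zero if its blockers are retained and the points of $O_\omega$ are discarded. This has probability at least $\pi^j(1-\pi)^r\ge(\pi/e)^j$.

Apply (11) to the retained set, with $y=r/N$. The expected number of its corners of level zero is at most

$$
2^{j+2}y^{-j/2}(1+\pi y)^N\le2^{j+2}e^j(N/r)^{j/2}.
$$

Dividing by $(\pi/e)^j$ completes the proof. ∎

### B.3 Proof of Lemma 6

If $\mu(Q)\le4q$, use $Q$ itself. Otherwise put

$$
p=q/\mu(Q)\in[e^{-h},1/4),\qquad k'=\lceil C_1jh\rceil,\qquad n'=\lfloor k'/p\rfloor,
$$

where $C_1$ is a large universal constant. Apply (7) to $n'$ draws from $\mu(\cdot\mid Q)$, with $k'$ in place of $k$, the single pair $(F,[0,1]^d)$, $K=n'/k'$ and $u=1$. It follows that some sample $S$ of size $n'$ satisfies

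$$
\big||S\cap R|-n'\mu(R\mid Q)\big|\le\tfrac14\max\{k',\,n'\mu(R\mid Q)\}\qquad\text{for all }R\in\mathcal R_F,
$$

where points are counted with multiplicity. Since $3k'/4\le n'p\le k'$, we obtain

$$
\mu(R\mid Q)\le p\ \Longrightarrow\ |S\cap R|\le2k'\ \Longrightarrow\ \mu(R\mid Q)\le4p. \tag{12}
$$

For each face in $F$, rank the points of $S$ so that every constraint of that type is satisfied by an initial segment. Break ties arbitrarily, and identify each point with its vector of ranks. If $c_i(R)$ points satisfy the $i$-th constraint of $R$, then $S\cap R=S\cap O_\omega$ for $\omega_i=c_i(R)+1$.

Increase each $\omega_i$ in turn until it has a blocker, or to infinity if it never does. This leaves $S\cap O_\omega$ unchanged and preserves earlier blockers. So, for any $R$ as in the lemma, we obtain a corner $\omega$ of level at most $2k'$ with $c_i(R)<\omega_i$ for all $i$.

For each corner $\omega$ of level at most $2k'$, let $U_\omega$ be the union of all $R'\in\mathcal R_F$ with $c_i(R')<\omega_i$ for all $i$. These conditions restrict each threshold separately. Hence $U_\omega$ is a rectangle and an increasing union of such sets $R'$, each of which contains at most $2k'$ points of $S$. By (12), $\mu(Q\cap U_\omega)\le4q$.

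The rectangles $Q\cap U_\omega$ form the required list. By Lemma 5 with $r=2k'$, there are at most $(Ch)^je^{jh/2}$ of them. ∎

## Appendix C. Lower Bounds

In C.3 and C.4, $\delta>0$ is small and fixed, and $n$ is large. Constants in $O(\delta)$ and $O(\delta\ell)$ depend only on $\alpha$. Other implicit constants may also depend on $\delta$, $\zeta$ and the law of $Y$. In view of (5), only the lower bounds in Theorems 8 and 9 need proof.

### C.1 Proof of Lemma 10

Resampling $Y_i$ can decrease $Z$ only if $i$ belongs to a chosen maximizing set, and then by at most $2M$. The Efron–Stein inequality, in the form $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z^{(i)})_+^2$ [14, 11], gives the variance bound.

Put $\xi_i=(Y_i-\mathbb EY)/\sigma$, so that $|\xi_i|\le b:=2M/\sigma$. Let $\gamma_i$ be independent standard normal variables. The increments of the sums $\sum_{i\in A_l}\gamma_i$ have variances at least as large as those of $N$ independent $\mathcal N(0,(1-\eta)m)$ variables. By the Sudakov–Fernique inequality [15], their expected maximum is at least $(\sqrt{1-\eta}-o(1))\sqrt{2m\log N}$.

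To transfer this bound to $\xi$, let

$$
\Psi(z)=\beta^{-1}\log\sum_l\exp\Big(\beta\sum_{i\in A_l}z_i\Big),\qquad p_i=\partial_i\Psi.
$$

The function $\Psi$ exceeds the maximum of the sums by an amount between $0$ and $\beta^{-1}\log N$. Direct differentiation gives

$$
0\le p_i\le1,\qquad \sum_ip_i\le2m,\qquad\partial_ip_i=\beta p_i(1-p_i),\qquad|\partial_i^2p_i|\le\beta^2p_i.
$$

In particular, changing $z_i$ by at most $2b$ changes $p_i$ by a factor of at most $e^{2\beta b}$.

Along $z=\sqrt v\,\xi+\sqrt{1-v}\,\gamma$, we have

$$
\frac d{dv}\mathbb E\Psi(z)=\frac12\sum_i\mathbb E\Big[p_i(z)\Big(\frac{\xi_i}{\sqrt v}-\frac{\gamma_i}{\sqrt{1-v}}\Big)\Big].
$$

Gaussian integration by parts gives $\mathbb E[\gamma_ip_i]/\sqrt{1-v}=\mathbb E\,\partial_ip_i$. For smooth $\psi$, Taylor expansion at zero gives

$$
|\mathbb E[\xi_i\psi(\xi_i)]-\mathbb E\psi'(\xi_i)|\le\tfrac32b\sup_{[-b,b]}|\psi''|.
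$$

Applying this conditionally on all the other variables, we find

$$
\big|\mathbb E[\xi_ip_i]/\sqrt v-\mathbb E\,\partial_ip_i\big|\le\tfrac32b\beta^2e^{2\beta b}\,\mathbb Ep_i.
$$

Sum over $i$ and integrate over $v\in(0,1)$. The two expected maxima then differ by at most $\beta^{-1}\log N+\frac32b\beta^2e^{2\beta b}m$. For $\beta=(\log N/m)^{1/3}$, this is $o(\sqrt{m\log N})$. ∎

### C.2 Proof of Lemma 11

Choose $\beta\in(2,1/\alpha)$. The intervals $[2^J,\beta^J]$, $J\in\mathbb N$, cover a half-line $[c_\alpha,\infty)$, and we may take $c_\alpha\ge1/\alpha$. So the size of the given leaf can be written as $k'\gamma^J$ with $2\le\gamma\le\beta$.

For $j=J-1,\dots,0$, split along coordinate $i$ and retain the $\lceil k'\gamma^j\rceil$ largest points. Each split retains a fraction $1/\gamma+O(1/k)$, which lies in $[\alpha,1-\alpha]$ for large $k$. Since $\gamma\ge2$, each split also discards at least $k'$ points. All the splits are therefore admissible. ∎

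### C.3 Proof of Theorem 8

Write $H=H_{\rm reg}$. Take $\delta$ with $a+\delta<\log2$, and put

$$
r=\min\{2d,\ \lfloor(1-\delta)\ell/(a+\delta)\rfloor\},
$$

so that $(1-O(\delta))t\le r\le t$.

**Random rectangles.** Let $u_1,\dots,u_r$ be independent and uniform on $[a+\delta/2,a+\delta]$. The range of their sum is covered by $r$ unit intervals. So there is a nonrandom $U\le(a+\delta)r+1$ for which the event

$$
\mathcal B=\Big\{U-1\le\sum_i u_i\le U\Big\}
$$

has probability at least $1/r$.

Let $b$ be the largest integer with $n2^{-b}e^{-U}\ge2c_\alpha k$. Then $b\ge0$ and $b\log2\ge\ell-O(t)$. Use $b$ rounds of population median splits along the first coordinate to form $2^b$ slabs of equal mass.

Inside a slab, choose a uniformly random set $F$ of $r$ faces and list them in a fixed order. Move the $i$-th face inward until the current mass has been multiplied by $e^{-u_i}$. On $\mathcal B$, the resulting rectangle satisfies

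$$
2c_\alpha k\le n\mu(R)\le4e\,c_\alpha k. \tag{13}
$$

**A separated family.** Rescale the slab to the unit cube, and let $w\in[0,1]^{2d}$ record the displacements of its faces. When a face is moved, its coordinate has been cut at most once before, and that cut retained at least half the mass. The current side length $y$ therefore lies in $[\zeta^{-2}/2,1]$.

As a function of the displacement, the fraction of mass removed has derivative between $\zeta^{-2}/y$ and $\zeta^2/y$. It follows that each $w_f$ with $f\in F$ is at least $w_0:=\alpha/(2\zeta^4)$. Given $F$ and the earlier displacements, it also has a density bounded by $8\zeta^4/\delta$.

Choose a constant $\rho$ with $4e\,c_\alpha\zeta^2e^{-\rho/2}\le\delta/2$. Fix a possible outcome $w'$, with face set $F'$. If $\|w-w'\|_1\le\rho$, then $|F\setminus F'|=|F'\setminus F|\le\rho/w_0$. This leaves at most $(2d+1)^{2\rho/w_0}$ choices for $F$.

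An $\ell_1$-ball of radius $\rho$ in $\mathbb R^r$ has volume $(2\rho)^r/r!$, and $r!\binom{2d}r\ge(2d/e)^r$. Hence

$$
\mathbb P\big[\|w-w'\|_1\le\rho\big]\le\frac{(2d+1)^{2\rho/w_0}(16\rho\zeta^4/\delta)^r}{r!\binom{2d}r}\le e^{-r\log d+O(t+\log d)}.
$$

In each slab, take a maximal $\rho$-separated set of outcomes satisfying $\mathcal B$. The $\rho$-balls around these outcomes cover $\mathcal B$. Over all slabs, we thus obtain $N$ nonrandom rectangles with

$$
\log N\ge\ell+r\log d-O(t+\log d)\ge(1-O(\delta))H.
$$

The last step uses (6), $t=o(H)$ and $\log d=o(H)$. For the last of these, note that $\log d\le t$ if $t=2d$, while otherwise $t=s\to\infty$. Discard rectangles if necessary so that also $\log N\le H$.

For two rectangles in the same slab, comparing side lengths gives

$$
\lambda(R\cap R')\le\lambda(R)\exp\Big(-\sum_f(w'_f-w_f)_+\Big).
$$

Multiplying by the symmetric inequality yields $\lambda(R\cap R')^2\le e^{-\rho}\lambda(R)\lambda(R')$. By Assumption 1, (13) and the choice of $\rho$, we get $n\mu(R\cap R')\le\delta k/2$. Rectangles in different slabs are disjoint.

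**Passing to the sample.** All the nodes above, and their pairwise intersections, use at most $j=\min\{2d,2t+2\}$ faces. Apply Lemmas 4 and 7 with this $j$, as in the proof of Theorem 1, taking $u=H$. Then $x+V=O(H)=o(k)$. So, with probability tending to one, $|\#R-n\mu(R)|=o(m(R))$ uniformly over these sets.

On this event, each of our $N$ rectangles has at least $c_\alpha k\ge k/\alpha$ points, and any two share at most $\delta k$ points. Every split used is admissible, because its population proportions lie in a fixed compact subinterval of $(\alpha,1-\alpha)$.

Lemma 11 now gives $N$ valid leaves, chosen from the features alone, with exactly $k$ points each and overlaps of at most $\delta k$. Condition on the features and apply Lemma 10 with $m=k$ and $\eta=\delta$. The largest centered sum has mean at least $(1-O(\delta))\sigma\sqrt{2kH}$ and variance $O(k)$.

Since $H\to\infty$, Chebyshev's inequality gives $\mathcal E\ge(1-O(\delta))\sigma\sqrt{2H/k}$ with probability tending to one. As $\delta$ was arbitrary, the theorem follows. ∎

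### C.4 Proof of Theorem 9

Write $H=H_{\rm all}$. If $d=1$, then $H\sim\ell$, and we may apply Theorem 8 to the uniform design with balance $\max\{\alpha,1/4\}$. Assume from now on that $d\ge2$.

**Parameters.** We will impose $2r$ constraints, the $j$-th of which removes about $\Delta_j$ points. If $\alpha=0$, put

$$
r=\min\Big\{d,\Big\lfloor\frac n{2(1+3\delta)k}\Big\rfloor\Big\},\qquad\Delta_j=\frac n{2r}.
$$

If $\alpha>0$, put $\alpha'=(1+3\delta)\alpha$, $a'=\log(1/(1-\alpha'))$, and

$$
r=\min\Big\{d,\Big\lfloor\frac{(1-\delta)\ell}{2a'}\Big\rfloor\Big\},\qquad
\Delta_j=\begin{cases}n\alpha'(1-\alpha')^{j-1},&j<2r,\\ n(1-\alpha')^{2r-1},&j=2r.\end{cases}
$$

In both cases,

$$
r\ge2,\qquad(1-O(\delta))t\le2r\le t,\qquad\sum_{j\le2r}\Delta_j=n,\qquad\Delta_{2g}\ge\Delta_{2g-1}/2.
$$

Let $D=\lfloor d/r\rfloor$. For $g=1,\dots,r$, define

$$
h_g=\log\frac{D^2r\Delta_{2g-1}}k,\qquad h=\sum_gh_g,\qquad k_g=(1+\delta)\frac{k\,h_g}h,\qquad N_g=\Big\lfloor\frac{\delta^3\Delta_{2g-1}}{2k_g}\Big\rfloor.
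$$

We have $\delta\ell/2\le h_g-2\log D\le2\ell$. Consequently $k_g\asymp k/r$ and $h=O(H)$, and uniformly in $g$,

$$
\log(D^2N_g)=h_g+O(1),\qquad h_g\to\infty,\qquad k_g/h_g\to\infty. \tag{14}
$$

Next, $D\ge d/t$, and

$$
\log(r\Delta_{2g-1}/k)\ge\log(n_{2g-2}/k)-O(\delta\ell).
$$

For $\alpha=0$, this holds because the left side equals $\ell-\log2$. For $\alpha>0$, it follows from $n_j\le ne^{-aj}$ and $a'-a=O(\delta)$.

Thus $h_g$ is at least the sum of the terms $j=2g-2$ and $j=2g-1$ in (2), less $O(\delta\ell)$. The terms in (2) are nonnegative and decreasing, so (4) gives

$$
h\ge(2r/t)H-r\,O(\delta\ell)\ge(1-O(\delta))H. \tag{15}
$$

**The design.** We define a density with bounded support in $\mathbb R^d$, which can then be rescaled to $[0,1]^d$. Take disjoint blocks $J_1,\dots,J_r$ of $D$ coordinates each, and set $J_{r+1}=J_1$.

To draw $X=(x_1,\dots,x_d)$, first draw independent uniform variables $V_1,\dots,V_d$ on $(0,1)$. Then choose one of the following $3r$ types, where $g=1,\dots,r$. Any coordinate not specified is $x_i=V_i$.

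* *Group $g$*, with probability $N_gk_g/(\delta^2n)$. Draw $W$ uniformly from $\{1,\dots,N_g\}$. Set $x_i=W+V_i$ on $J_g$ and $x_i=-(N_g+1-W+V_i)$ on $J_{g+1}$.
* *Filler $2g-1$*, with probability $\Delta_{2g-1}/n$. Set $x_i=N_g+1+V_i$ on $J_g$.
* *Filler $2g$*, with probability $(\Delta_{2g}-N_gk_g/\delta^2)/n$. Set $x_i=-(N_g+1+V_i)$ on $J_{g+1}$.

The expected size of group $g$ is at most $\delta\min\{\Delta_{2g-1},\Delta_{2g}\}$.

For each $g$, choose a triple $(w_g,i_g,i'_g)\in\{1,\dots,N_g\}\times J_g\times J_{g+1}$. Let constraints $2g-1$ and $2g$ be

$$
x_{i_g}\le w_g+\delta\qquad\text{and}\qquad x_{i'_g}>-(N_g+1-w_g+\delta).
$$

Constraint $j$ removes all of filler $j$, and otherwise affects only group $\lceil j/2\rceil$. A point of group $g$ survives exactly when $W=w_g$, $V_{i_g}\le\delta$ and $V_{i'_g}<\delta$.

The rectangle defined by all $2r$ constraints therefore contains one *piece* from each group, and the $D^2N_g$ choices for each piece can be combined freely. A piece of group $g$ has expected size $k_g$. Two pieces from different triples have expected overlap at most $\delta k_g$.

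We have $\log r\le\ell=O(h_g)$. By (14), binomial Chernoff bounds and a union bound, the following hold simultaneously with probability tending to one:

1. Every piece of group $g$ has size within $\delta k_g/2$ of $k_g$.
2. Any two pieces of group $g$ share at most $3\delta k_g/2$ points.
3. Each of the $3r$ types has $1+o(1)$ times its expected number of points.

In particular, each of our rectangles has between $k$ and $(1+2\delta)k$ points.

**Validity.** Impose the constraints in order. The $j$-th removes between $(1-\delta-o(1))\Delta_j$ and $(1+\delta+o(1))\Delta_j$ points. This is at least $k$, and at least $k$ points remain. When $\alpha=0$, every split is therefore admissible.

Suppose that $\alpha>0$, and put $m_j=\sum_{i\ge j}\Delta_i$. Just before constraint $j$ is imposed, the node has between $(1-\delta-o(1))m_j$ and $(1+o(1))m_j+2k$ points. Here $m_j\ge ke^{\delta\ell}$, and $\Delta_j/m_j=\alpha'$ for $j<2r$.

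For $j<2r$, the fraction removed thus lies between

$$
(1-\delta)\alpha'-o(1)>\alpha\qquad\text{and}\qquad\frac{1+\delta}{1-\delta}\,\alpha'+o(1)<\frac12.
$$

These splits are admissible. The last constraint keeps the points of the current node with the largest values of $x_{i'_r}$. By Lemma 11, it can be replaced by a sequence of admissible splits that retains the same sample points.

**The maximum.** Condition on the features. The largest centered response sum $Z$ over our rectangles is the sum over $g$ of the largest such sum over pieces of group $g$. Apply Lemma 10 to each group, with $m=k_g$ and $\eta=2\delta$. By (14) and (15),

$$
\mathbb E[Z\mid X_1,\dots,X_n]\ge(1-O(\delta))\,\sigma\sum_g\sqrt{2k_gh_g}\ge(1-O(\delta))\,\sigma\sqrt{2kH}.
$$

The conditional variance of $Z$ is $O(k)$, again by Lemma 10. Hence, with probability tending to one,

$$
\mathcal E\ge\frac Z{(1+2\delta)k}\ge(1-O(\delta))\,\sigma\sqrt{2H/k}.
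$$

Letting $\delta$ tend to zero sufficiently slowly gives the required sequence of designs. ∎

### C.5 Proof of Corollary 3

By (2), (4) and (6), the two conditions say that $k/H\to\infty$, for $H=H_{\rm reg}$ and $H=H_{\rm all}$ respectively. They are sufficient by (5).

For necessity, write $H(k)$ and $\mathcal E_k$ to show the dependence on the leaf size. Suppose that $H(k)/k$ is bounded away from zero along a subsequence, but that $\mathcal E_k\to0$ uniformly in probability. Then there are $\varepsilon_n\to0$ with $\mathbb P[\mathcal E_k>\varepsilon_n]\to0$, uniformly over the laws considered.

For any leaf size $k''$, we have $H(k'')\le C(n/k'')\log(2dn/k'')$. Since $\log d=o(n)$, we can choose $k''\ge k$ with $n/k''\to\infty$ so slowly that $H(k'')/k''\to0$.

Put $\gamma_n=\max\{\varepsilon_n,H(k'')/k''\}$, and let $k'$ be the smallest integer $k'\ge k$ with $H(k')/k'\le\gamma_n$. Along the subsequence, eventually $k<k'\le k''$. The orders of magnitude displayed in the corollary show that $H(k'-1)=O(H(k'))$. By minimality of $k'$, it follows that $H(k')/k'\asymp\gamma_n$.

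Every leaf that is valid for $k'$ is valid for $k$, so $\mathcal E_k\ge\mathcal E_{k'}$. By Theorem 8 or Theorem 9, there are laws under which $\mathcal E_{k'}$ has order $\sqrt{\gamma_n}\gg\varepsilon_n$ with probability tending to one. This is a contradiction. ∎
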